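# Efficiently Learning Mixtures of Arbitrary Gaussians: the Tradeoff between Samples, Outliers and Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples a polynomial-time algorithm needs to recover every component of a mixture of $k$ arbitrary Gaussians in $\mathbf R^n$ to statistical distance $\epsilon$, when an adversary replaces an $\eta$ fraction of the data. For fixed $k\ge2$ we give an algorithm that uses
$$\tilde O\big(n^2/\epsilon^2+n^k+\eta^{2/k}n^{k+1}\big)$$
samples and tolerates $\eta$ nearly proportional to $\epsilon$. For two Gaussians the bound is $\tilde O(n^2/\epsilon^2+\eta n^3)$. As in the theorem of Kalai, Moitra and Valiant (2010), we assume only lower bounds on the weights and on the statistical distances between components, and the dependence on these is polynomial. The first term is necessary for any estimator. We prove that the other two are necessary, up to logarithmic factors and for every $\eta$, for tests given by low-degree polynomials. We also obtain a density estimation algorithm that needs no assumption on weights or separation.

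## 1 Introduction

A Gaussian mixture model (GMM) on $\mathbf R^n$ is a density
$$F=w_1F_1+\dots+w_kF_k,\qquad F_i=\mathcal N(\mu_i,\Sigma_i).$$
Kalai, Moitra and Valiant [16] proved that for $k=2$ the weights and components can be estimated in polynomial time, even if the components overlap. They asked for the optimal rate of convergence and for an extension to larger $k$.

Their theorem needs clean data, and its polynomial has very large degree. We strengthen it in both respects. An *$\eta$-corrupted sample* of size $m$ is formed by drawing $m$ independent points from $F$ and letting an adversary, who sees them all, replace at most $\eta m$ of them. We bound the required $m$ as a joint function of the dimension, the accuracy and $\eta$, and give matching lower bounds for low-degree tests.

### 1.1 Brief history

Moitra and Valiant [22] and Belkin and Sinha [3] extended polynomial learnability to every fixed $k$. Hardt and Price [13] found tight bounds for the coordinatewise estimation of two Gaussians with constant weights. For statistical distance, their bound is $\tilde O(n^{30}/\epsilon^{36})$. In exponential time, $\tilde\Theta(n^2/\epsilon^2)$ samples are necessary and sufficient to estimate the density [1]. Sharp polynomial-time rates were recently obtained for mixtures with a known common covariance [14].

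The first algorithms that tolerate a constant fraction of outliers for overlapping Gaussians with unknown covariances are due to Kane [17], Liu and Moitra [19], and Bakshi et al. [2]. The last is the closest to our work. It uses $n^{O(k)}\mathrm{poly}(1/\eta)$ samples and has error $\eta^{c}$ for a small $c=c(k)$. Liu and Moitra [20] reach error $\tilde O(\eta)$ for improper density estimation, assuming well-conditioned components and using an unspecified polynomial number of samples. Statistical query algorithms have complexity $n^{\Omega(k)}$ [11].

A tradeoff between outliers and samples is known for a single Gaussian. Diakonikolas, Hopkins, Pensia and Tiegel [8] estimate its covariance in spectral norm from about $n^{\gamma}(n+\eta^2n^2)$ samples, for any fixed $\gamma>0$. This nearly matches a lower bound of Mao and Wein [21].

### 1.2 Main results

Throughout, $k\ge2$ is fixed, and all constants, including the exponents of polynomials, may depend on $k$. We write $D$ for statistical distance. The algorithms are given the parameters that appear in the statements.

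**Theorem 1.** *There are a constant $C$ and an algorithm with the following guarantee. Let $n\geq1$ and $\alpha,\epsilon,\delta\in(0,\frac12]$. Let $F$ be a mixture of $k$ Gaussians in $\mathbf R^n$ with $w_i\ge\alpha$ and $D(F_i,F_j)\ge\alpha$ for $i\ne j$. Let $0\le\eta\le\alpha^C\epsilon/\log^{3/2}(1/\epsilon)$. Given an $\eta$-corrupted sample of size*
$$m\ \ge\ \alpha^{-C}\left[\frac{n^2+\log(1/\delta)}{\epsilon^2}\log^3\frac1\epsilon+\big(n^k+\eta^{2/k}n^{k+1}\big)\log^C\frac{2n}\delta\right],$$
*the algorithm runs in time $\mathrm{poly}(m)$ and outputs a GMM $\hat F$. With probability at least $1-\delta$, there is a permutation $\pi$ such that for every $i$,*
$$D(\hat F_i,F_{\pi(i)})\le\epsilon\quad\text{and}\quad|\hat w_i-w_{\pi(i)}|\le\epsilon .$$

The terms $n^k$ and $\eta^{2/k}n^{k+1}$ are not multiplied by any function of $\epsilon$. For constant $\alpha$ and $\delta$, once they are paid, the error is $\tilde O(\eta+n/\sqrt m)$. Up to logarithms, no estimator does better even for one Gaussian [1, 9]. Outliers do not affect the sample size until $\eta$ exceeds $n^{-k/2}$.

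For estimating the density, no assumption on the mixture is needed.

**Theorem 2.** *There are a constant $C$ and an algorithm with the following guarantee. Let $F$ be any mixture of at most $k$ Gaussians in $\mathbf R^n$, let $\epsilon,\delta\in(0,\frac12]$, and let $\eta\le\epsilon^C$. Given an $\eta$-corrupted sample of size*
$$m\ge\big(\epsilon^{-1}\log(2n/\delta)\big)^C\big(n^k+\eta^{2/k}n^{k+1}\big),$$
*the algorithm outputs in time $\mathrm{poly}(m)$ a mixture $\hat F$ of at most $k$ Gaussians. With probability at least $1-\delta$, $D(F,\hat F)\le\epsilon$.*

The same function of $n$ and $\eta$ appears as a lower bound.

**Theorem 3.** *There are constants $\alpha,C>0$ such that for all $\eta\in[0,1]$ and $1\le d\le n/C$ there are distributions $P_v$ on $\mathbf R^n$, indexed by unit vectors $v$, with the following properties.*

1. *$P_v=(1-p)F_v+pN_v$, where $p\le\eta/100$ and $N_v$ is a distribution. The GMM $F_v$ meets the conditions of Theorem 1 with parameter $\alpha$, and $D(F_v,\mathcal N(0,I))\ge\alpha$.*
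2. *Let $\mathrm E_0$ refer to $m$ samples from $\mathcal N(0,I)$, and $\mathrm E_1$ to $m$ samples from $P_v$ for one uniformly random $v$. Every polynomial $f$ of degree at most $d$ in the samples satisfies*
$$(\mathrm E_1f-\mathrm E_0f)^2\le\left[\exp\Big(\frac{Cd^{k+1}m}{n^k+\eta^{2/k}n^{k+1}}\Big)-1\right]\mathrm{var}_0f .$$

For small $\epsilon$ and $\eta$, a learner distinguishes these two cases: one compares its output with $\mathcal N(0,I)$ on a few fresh samples. Theorem 3 shows that polynomials of polylogarithmic degree cannot do so when $m$ is a polylogarithmic factor below $n^k+\eta^{2/k}n^{k+1}$.

These results have two limitations. Theorem 3 concerns a restricted class of tests, so it is only evidence about general algorithms. Also, we do not compute $C$. When the separation is as small as $\epsilon$ and $n$ is fixed, we claim no improvement over [13].

### 1.3 Outline of Algorithm and Analysis

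We follow the plan of [16, 22, 2]. We put the mixture in isotropic position and approximate its parameters additively. If some component is very thin or very far from the others, we cluster and recurse. This gives a list of candidates, from which we select one. A robust version of the EM algorithm [7] then brings the error down to $\tilde O(\eta+n/\sqrt m)$.

#### 1.3.1 Where the tradeoff comes from

Informally, a projection of the mixture can share $2k-1$ moments with $\mathcal N(0,1)$ and have a deficit in moment $2k$. Outliers placed at distance $\eta^{-1/2k}$ can fill the deficit, but they leave an excess of order $\eta^{-1/k}$ in moment $2k+2$. A low-degree test needs $n^{k+1}/b^2$ samples to see an excess $b$ in that moment.

For the upper bound we must certify that no $\eta$ fraction of the clean points contributes much to a moment of order $2k$. Hölder's inequality against moment $2k+2$ does this only when $m\gg\eta^{1/k}n^{k+1}$. Lemma 7 gives a certificate with the correct power $\eta^{2/k}$.

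#### 1.3.2 Why clustering errors are harmless

Clustering may misplace far more than $\eta m$ points, and the recursive calls must treat these as outliers. However, a recursive call involves $r\le k-1$ components. Even a small constant rate of outliers then costs only $n^{r+1}\le n^k$ samples.

## 2 Notation and Preliminaries

Gaussians are nonsingular unless stated otherwise, and are identified with their densities. Thus $D(F,G)=\frac12\|F-G\|_1$. A *quadratic* is a polynomial of degree at most two, and $\|p\|_G=(\mathrm E_Gp^2)^{1/2}$. For matrices, $\|\cdot\|$ is the operator norm. Samples are multisets, and $\mathrm E_S$ and $S(A)$ refer to the uniform distribution on $S$. Put $\Lambda=\log(m/\delta)$.

The constants $c,C$ may change from line to line. By enlarging the constants in the theorems, we may assume that $\alpha$ and $\epsilon$ are below any given constant, and we may allow failure probability $O(\delta)$. As in [16], we count real arithmetic operations. We treat eigenvector computations and bounded semidefinite programs as exact; all thresholds leave room for numerical error.

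We use five standard facts.

* **(F1) Hypercontractivity.** For Gaussian $G$ and $q\ge2$, $\|p\|_{L^q(G)}\le q^{\deg p/2}\|p\|_G$. Hence $\mathrm E_Ge^{c|p|}\le2$ for quadratics with $\|p\|_G\le1$.
* **(F2) Anticoncentration [5].** For a nonzero quadratic $p$, $\Pr_G[|p|\le t\|p\|_G]\le C\sqrt t$.
* **(F3) The VC inequality.** With probability $1-\delta$, $N$ independent samples in $\mathbf R^d$ estimate the probabilities of all Boolean combinations of $O(1)$ halfspaces to within $O(\sqrt{(d+\log(1/\delta))/N})$.
* **(F4) The Łojasiewicz inequality [4].** Let $f,g$ be real analytic near a compact semialgebraic set, on which $g=0$ implies $f=0$. Then $|f|\le C|g|^c$ on that set, with constants depending on $f$, $g$ and the set.
* **(F5) Matrix concentration [23, 6].** Let $X_1,\dots,X_N$ be independent positive semidefinite $d\times d$ matrices, and let $q\ge2+\log(dN)$. Put $\sigma=\|\sum\mathrm EX_i\|$ and $M=\max_i\|X_i\|_{L^q}$, where $L^q$ norms are taken of the operator norm. Then
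$$\Big\|\sum(X_i-\mathrm EX_i)\Big\|_{L^q}\le C\big(\sqrt{q\sigma M}+qM\big).$$
Indeed, symmetrization and the noncommutative Khintchine inequality bound the left side $E$ by $C\sqrt{qM(E+\sigma)}$. If the entries are Gaussian polynomials of bounded degree, (F1) gives $M\le q^C\max_i\mathrm E\operatorname{tr}X_i$.

Let $He_j$ be the monic Hermite polynomial. The symmetric tensor $H_j(x)$ is defined by $\langle H_j(x),v^{\otimes j}\rangle=\|v\|^jHe_j(v\cdot x/\|v\|)$. For standard Gaussian $g$ and any tensor $W$,
$$\mathrm E\langle H_j(g),W\rangle^2\le j!\,\|W\|_F^2.\tag{1}$$

A *pseudo-expectation* $\tilde{\mathrm E}$ is a linear functional on polynomials in a vector $v$ of degree at most $4k$. It satisfies $\tilde{\mathrm E}1=1$, $\tilde{\mathrm E}\sigma\ge0$ and $\tilde{\mathrm E}[\sigma\|v\|^2]\le\tilde{\mathrm E}\sigma$ for all sums of squares $\sigma$, degrees permitting. An *$s$-sparse* pseudo-expectation has further variables $a_x$, one for each point of a given set. It respects $a_x^2=a_x$, and $\tilde{\mathrm E}\sum a_x\le s$.

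One can optimize over either kind by semidefinite programming. Pseudo-expectations obey Cauchy–Schwarz and are preserved by substitutions $v\mapsto Av$ with $\|A\|\le1$. Nonnegative univariate polynomials, binary forms and quadratic forms are sums of squares, and remain so when polynomials are substituted for their variables.

## 3 The Low-Dimensional Problem

The proofs for this section are in Appendix C.

### 3.1 Polynomially Robust Identifiability

The first lemma is a convenient form of the known fact that moments determine parameters [16, 22, 3].

**Lemma 4.** *Let $G,G'$ be mixtures of $r,r'\le k$ possibly singular Gaussians in dimension at most four, with weights $\omega_i,\omega_i'$. Suppose all components have $\|\mu\|^2,\|\Sigma\|\le K$, where $K\ge1$, and all moments of order at most $2(r+r'-1)$ agree to within $\tau$. Then for each monomial $f$ of degree at most two in the entries of $(\mu,\Sigma)$,*
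$$\Big|\sum\omega_if(\mu_i,\Sigma_i)-\sum\omega'_if(\mu_i',\Sigma_i')\Big|\le CK^2\tau^c .$$

The second is proved by restricting to a random curve, and its constant does not depend on $n$. For constant $p_j$ it is an identifiability statement of the kind proved in [2, 19]; see also [20]. We need quadratic $p_j$ to show that EM contracts.

**Lemma 5.** *Let $\alpha\le\frac12$ and $r\le2k$. Let $G_1,\dots,G_r$ be Gaussians in $\mathbf R^n$ with $D(G_1,G_j)\ge\alpha$ for $j\ge2$. Let $p_j$ be quadratics with $\|p_j\|_{G_j}\le1$ and $\|p_1\|_{G_1}\ge\alpha$. Then $\|\sum_jp_jG_j\|_1\ge\alpha^C$.*

### 3.2 The Low-Dimensional Algorithm

When the rate of outliers is polynomially small in the dimension, brute force on a few coordinates at a time suffices. The use of four coordinates follows [13].

**Lemma 6.** *Let $K\ge2$ and $\gamma<1$. Let $G$ be a mixture of $r\le k$ Gaussians in $\mathbf R^d$ with weights at least $1/K$ and $\|\mu_i\|^2,\|\Sigma_i\|\le K$. Suppose $|T(A)-G(A)|\le\xi\le(\gamma/dK)^C$ for all halfspaces $A$. From $T$ one can compute, in time $\mathrm{poly}(|T|,1/\xi)$, a list that contains each $(\mu_i,\Sigma_i)$ up to Euclidean error $\gamma$.*

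## 4 The n-dimensional parameter-learning algorithm

The following certificate determines the sample size. It is proved in Appendix D.

**Lemma 7.** *There is a constant $C_0$ such that, with probability $1-\delta$, any given number $N\le m$ of independent samples $g_i\sim\mathcal N(0,I_n)$ have the following property. Whenever $2\le r\le k$, $\xi\le1$, $1\le s\le\xi m$ and*
$$\xi m\ge\Lambda^{C_0}\max\{n^r,\ (s/m)^{2/r}n^{r+1}\},$$
*every $3s$-sparse pseudo-expectation satisfies $\tilde{\mathrm E}\sum_ia_i(v\cdot g_i)^{2r}\le C\xi^{1/(r+1)}m$.*

A *cell* is an intersection of at most $6k$ sets $\{q>0\}$ or $\{q\ge0\}$, with each $q$ quadratic. Let $S_i$ be the clean points drawn from $F_i$, including those the adversary later replaced.

**Definition 1.** The set $S_i$ is *$\xi$-typical* if:

* (T1) $|\mathrm E_{S_i}pq-\mathrm E_{F_i}pq|\le\xi\|p\|_{F_i}\|q\|_{F_i}$ for all polynomials $p,q$ of degree at most $k$;
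* (T2) $|S_i(A)-F_i(A)|\le\xi$ for all cells $A$;
* (T3) the points $\Sigma_i^{-1/2}(x-\mu_i)$, $x\in S_i$, have the property in Lemma 7.

Given $|S_i|\ge\Lambda^Cn^k/\xi^2$, this holds with probability $1-O(\delta)$. For (T1), apply (F5) to $\Phi\Phi^T$, where $\Phi$ is an orthonormal basis of the polynomials of degree at most $k$. For (T2), apply (F3) to the vector of monomials of degree at most two. Since (T1) is an operator norm bound, we may use it under a pseudo-expectation when the coefficients of $p,q$ are polynomials in $v$.

Fix a small accuracy $\epsilon$ for Sections 4.1 and 4.2.

**Definition 2.** Let $J\subseteq[k]$, $r=|J|\ge1$ and $S=\bigcup_{i\in J}S_i$. A subset $T$ of the input is a *$\xi$-instance for $J$* if each $S_i$, $i\in J$, is $\xi$-typical with $|S_i|\ge\epsilon m$, and for some integer $s\ge1$,
$$|T\triangle S|\le s\le\xi|S|,\qquad\xi m\ge\Lambda^{C_0}\max\{n^k,\ (s/m)^{2/r}n^{r+1}\}.$$

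This notion is affine invariant. For an instance we write
$$\omega_i=\frac{|S_i|}{|S|}\ge\epsilon,\qquad G=\sum_{i\in J}\omega_iF_i,\qquad\mathsf A_Uf=\frac1{|S|}\sum_{x\in U}f(x).$$
Our procedures output lists. They may therefore try all values of $s$ and $|S|$, abandoning runs that fail or exceed their time bound. We analyze the run with the right values.

Outliers are removed by filtering, in the manner of [9].

**Lemma 8.** *Suppose a rule, given any $U\subseteq T$ with $|T\setminus U|\le2s$, either accepts $U$ or gives its points nonnegative scores, not all zero, with at least half of the total on $U\setminus S$. Then $O(m)$ calls produce an accepted $U$ with $|T\setminus U|\le2s$. In particular, $|U\triangle S|\le3s$.*

*Proof.* Start from $U=T$ and give each point a budget of 1. In each round, charge the points in proportion to their scores until a budget is exhausted, and delete that point. Points outside $S$ pay at most $s$ in all, so the total charge never exceeds $2s$. Each deleted point has paid 1. □

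### 4.1 Additive approximation

A quadratic $f$ *$L$-splits* $J$ if $\|f-b\|_{F_i}>L\|f-b\|_{F_j}$ for some $b\in\mathbf R$ and $i,j\in J$. In the next two lemmas, $L\ge\epsilon^{-2}$, $K=L^4$, and $\xi\le K^{-C}$ for a large constant $C$. The proofs are in Appendices E and F.

**Lemma 9.** *From a $\xi$-instance one can compute in polynomial time a list of quadratics and, possibly, an affine change of coordinates. If no listed quadratic $L$-splits $J$, then the coordinates are produced, and in them, for all $i\in J$,*
$$\|\mu_i\|^2,\ \|\Sigma_i\|,\ \|\Sigma_i-I\|_F\le K,\qquad\|\mathrm E_Gx\|,\ \|\mathrm E_Gxx^T-I\|_F\le K\sqrt\xi.\tag2$$

**Lemma 10.** *From a $\xi$-instance with $r\ge2$ that satisfies (2), one can compute in polynomial time a list that contains, for each $i\in J$, a pair $(\hat\mu,\hat\Sigma)$ with $\|\hat\mu-\mu_i\|+\|\hat\Sigma-\Sigma_i\|_F\le K^{-2}$.*

### 4.2 Statistical approximation

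Set $\xi_0=\epsilon$. At level $r\ge1$ we use $L=\xi_{r-1}^{-12k}$, $K=L^4$ and $\xi_r=K^{-C}$. Thus $\xi_r=\epsilon^{c_r}$ for increasing constants $c_r$.

> **Algorithm 1.** LIST$(T,r)$
>
> 1. Apply Lemma 9. If it gives no coordinates, go to Step 3.
> 2. If $r=1$, output the standard Gaussian of the new coordinates. Otherwise apply Lemma 10, and for each pair $(\hat\mu,\hat\Sigma)$:
>    * output $\mathcal N(\hat\mu,\hat\Sigma)$ if $\hat\Sigma\succ0$;
>    * add $x\mapsto v\cdot x$ to the list of quadratics, where $v$ is a unit eigenvector for the least eigenvalue of $\hat\Sigma$.
> 3. For each listed quadratic $f$, consider every partition of $T$ according to whether $f(x)$ lies in an interval. Run LIST on both parts with every $1\le r'<r$, and output all results, in the original coordinates.

**Lemma 11.** *Given a $\xi_r$-instance for $J$, Algorithm 1 runs in time $\mathrm{poly}(m)$. Each $F_i$, $i\in J$, is within statistical distance $\epsilon$ of one of its outputs.*

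The proof is in Appendix G. Theorem 2 follows by hypothesis selection (Appendix B).

### 4.3 Refinement

The maximization step of EM uses the following robust mean estimator. Its proof adapts the minimax and Gaussian rounding arguments used in [10].

**Lemma 12.** *Let $\psi\sim P$ be a random vector with $\|\mathrm E\psi\psi^T-I\|\le\rho\le1$. Suppose $\Pr[|z\cdot\psi|>bt]\le2e^{-t}$ for all unit $z$ and $t>0$, where $b\ge1$. Suppose $|T(A)-P(A)|\le\xi\le c$ for all halfspaces $A$. From $T$ and $\xi$ one can estimate $\mathrm E\psi$ in polynomial time, with error $O(\sqrt{\xi\rho}+b\xi\log^{3/2}(1/\xi))$.*

**Lemma 13.** *Let $F$ be as in Theorem 1, and suppose $\xi=\eta+\sqrt{(n^2+\log(1/\delta))/m}\le\alpha^C$. There is a polynomial-time algorithm with the following property, with probability $1-\delta$. Given the corrupted sample and any estimate whose weights and components are accurate to within $\alpha^C$, it returns one accurate to within $\alpha^{-C}\xi\log^{3/2}(1/\xi)$.*

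Both lemmas, and then Theorem 1, are proved in Appendix H. Theorem 3 is proved in Appendix I.

## A Conclusion

For constant weights and separation, $\tilde O(n^2/\epsilon^2+n^k+\eta^{2/k}n^{k+1})$ samples suffice in polynomial time, and each term has a matching information-theoretic or low-degree lower bound. Two questions remain. What is the right dependence on $\alpha$? Does the lower bound follow from a standard hardness assumption?

## B Density estimation

*Proof of Theorem 2.* Let $\epsilon_0=\epsilon^{4k+2}$ and $\epsilon_{l+1}=\epsilon_l^{c_k+1}$. With probability $1-O(\delta)$, every $|S_i|/m$ is within $\epsilon_0$ of $w_i$, and every $S_i$ of size at least $\epsilon_km$ is $\epsilon_{k+1}$-typical.

For some $0\le l\le k$, no $|S_i|/m$ lies in $[\epsilon_{l+1},\epsilon_l)$. Let $J=\{i:|S_i|\ge\epsilon_lm\}$. The whole input $T$ satisfies
$$|T\triangle S|\le(2\eta+k\epsilon_{l+1})m\le\epsilon_l^{c_k}|S|.$$
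Take $s=\max\{1,|T\triangle S|\}$. If $r<k$, the maximum in Definition 2 is $n^k$. If $r=k$, then $s\le\max\{1,2\eta m\}$, so the maximum is $O(n^k+\eta^{2/k}n^{k+1})$. In either case Lemma 11 applies with accuracy $\epsilon_l$.

Run Algorithm 1 for all $l$ and $r$. As candidates, take all mixtures of at most $k$ outputs, with weights proportional to integers in $[1,m]$. Some candidate $F^\circ$ is within $O(\epsilon_0)$ of both $G$ and $F$. By (T2), $|T(A)-F^\circ(A)|=O(\epsilon_0)$ for every cell $A$.

Let $\theta=\epsilon^2$. For each pair of candidates, let $f_1,f_2,\dots$ be their at most $2k$ weighted component densities. Partition $\mathbf R^n$ according to the first index $i$ maximizing $f_i(x)$ and the integers $\lceil f_j(x)/(\theta f_i(x))\rceil$. This gives $O(\theta^{-2k})$ cells.

Estimate the probability of all these cells under every candidate to within $\epsilon_0$, by sampling. Output the candidate $\hat F$ whose largest discrepancy from $T$ is least. Then $|\hat F(A)-F^\circ(A)|=O(\epsilon_0)$ on all these cells.

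On a cell $A$ of the pair $(\hat F,F^\circ)$, the ratio $(\hat F-F^\circ)/f_i$ is within $2k\theta$ of a constant. Therefore
$$\int_A|\hat F-F^\circ|\le|\hat F(A)-F^\circ(A)|+4k\theta\int_Af_i .$$
Summing over cells gives $\|\hat F-F^\circ\|_1=O(\theta^{-2k}\epsilon_0+\theta)=O(\epsilon^2)$. □

## C Proofs from Section 3

*Proof of Lemma 4.* Scaling by $K^{-1/2}$ reduces to $K=1$, where the parameters range over a compact semialgebraic set. By (F4) it suffices to treat $\tau=0$. Convolving with $\mathcal N(0,I)$ makes the components nonsingular.

Proposition 7 of [16] states that a nontrivial combination of $N$ univariate Gaussian densities with distinct variances has at most $2(N-1)$ zeros. By perturbation, any combination has at most $2(N-1)$ sign changes. A nonzero combination therefore has positive integral against some polynomial of degree at most $2(N-1)$. Taking $N=r+r'$, we see that all univariate projections of $G$ and $G'$ agree, so $G=G'$. Distinct Gaussians are linearly independent, for example by Lemma 5. So the two mixtures put the same weight on each $(\mu,\Sigma)$. □

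*Proof of Lemma 5.* Take $G_1=\mathcal N(0,I)$ and write $G_j=e^{q_j}G_1$ with $q_j$ quadratic. Let $\sigma_j$ be the standard deviation of $q_j$ under $G_1$. By (F1), $D(G_1,G_j)=O(\sigma_j)$, so $\sigma_j\ge c\alpha$ for $j\ge2$.

For $R\ge1/\alpha$, call $j$ *near* if $\sigma_j\le R$, and put $\phi=\sum_{j\text{ near}}p_je^{q_j}$. We claim that for a constant $C_1$,
$$\Pr_{G_1}[|\phi|\ge\rho]\ge\rho,\qquad\text{where }\rho=R^{-C_1}.\tag3$$

Let $h=1/R$, and let $g,g'$ be independent standard Gaussians. For $t\in[0,1]$, the point
$$x(t)=\frac{(1-h^2t^2)g+2htg'}{1+h^2t^2}$$
is standard Gaussian. Put $u(t)=(1+h^2t^2)^2$. For near $j$, define polynomials $P_j,Q_j$ of degree at most four by
$$q_j(x(t))-q_j(g)=\frac{Q_j(t)}{u(t)},\qquad p_j(x(t))\,e^{q_j(g)}=\frac{P_j(t)}{u(t)}.$$
Then $Q_1=0$, $Q_j(0)=0$, and $\phi(x(t))=\Psi(t):=\sum_j(P_j/u)e^{Q_j/u}$.

The correlation of $x(t)$ with $g$ is $1-\Theta(h^2t^2)$. The Hermite expansion therefore gives $\mathrm E\,Q_j(t)^2=\Theta(h^2t^2\sigma_j^2)$. Also, $\mathrm E\,|P_j/u|e^{Q_j/u}=\mathrm E_{G_j}|p_j|\le1$ for each $t$.

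Integrate these two bounds over $t$ and apply Markov's inequality, first for $Q_j$ and then for $P_j$. Apply (F2) to $P_1(0)$ and to $Q_j(1)$. With probability at least $\frac12$, the coefficient norms satisfy
$$\|P_j\|,\|Q_j\|\le C,\qquad\|P_1\|\ge c\alpha,\qquad\|Q_j\|\ge ch\alpha\quad(j\ge2).$$

Exponentials of rational functions with nonconstant differences are linearly independent over the rational functions. So $\int_0^1\Psi^2=0$ forces $P_1=0$, or $Q_j=0$ for some $j\ge2$. This integral is analytic in $h\in[0,1]$ and in the coefficients. By (F4),
$$\int_0^1\Psi^2\ge c\Big(\|P_1\|^2\prod_{j\ge2}\|Q_j\|^2\Big)^C\ge R^{-C'}.$$
Since $\Psi$ is bounded by a constant, (3) follows.

Choose $R$ among the first $2k$ terms of the sequence $R_0=1/\alpha$, $R_{l+1}=R_l^{10C_1}$, so that every $j$ that is not near has $\sigma_j>\rho^{-10}$. For such $j$, (F2) and $\mathrm E_{G_1}e^{q_j}=1$ show that $E_j=\{q_j\le-\rho^{-6}\}$ has $G_1$-probability $1-O(\rho^2)$. Moreover,
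$$\int_{E_j}|p_j|G_j\le G_j(E_j)^{1/2}\le e^{-\rho^{-6}/2}.$$
Integrating over $\{|\phi|\ge\rho\}\cap\bigcap_jE_j$ gives $\|\sum p_jG_j\|_1\ge\rho^2/4\ge\alpha^C$. □

*Proof of Lemma 6.* For a unit vector $z$ and $j\le4k$, average $(z\cdot x)^j$ over $T$ after clipping it at $\pm\xi^{-1/2}$. As a function of $z\cdot x$, the clipped power has total variation $O(\xi^{-1/2})$. Its bias under $G$ is at most $\sqrt\xi\,\mathrm E_G(z\cdot x)^{2j}$. By polarization we obtain all moments of order at most $4k$ to within $K^C\sqrt\xi$.

For each set of at most four coordinates, find by grid search a bounded mixture of $r$ Gaussians that matches these estimates to within $K^C\sqrt\xi$. Regard $\vartheta_i=(\mu_i,\Sigma_i)$ as a vector. Each entry of $\Gamma=\sum\omega_i\vartheta_i\vartheta_i^T$ involves at most four coordinates. So Lemma 4 gives a symmetric $\hat\Gamma$ with $\|\hat\Gamma-\Gamma\|\le\zeta=(dK)^C\xi^c$.

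Let $E$ be the span of the top $r$ eigenvectors of $\hat\Gamma$. As $\Gamma$ has rank at most $r$, every unit $z\perp E$ has $z^T\Gamma z\le2\zeta$. Thus each $\vartheta_i$ is within $\sqrt{2K\zeta}\le\gamma/2$ of $E$. Output a $\gamma/2$-net of the ball of radius $2Kd$ in $E$. □

## D Certificate Lemma

*Proof of Lemma 7.* We may assume $n\le m$. Fix $r$, and let $Y_i$ be $H_{r+1}(g_i)$ written as an $n^r\times n$ matrix. Let $B$ be the symmetric block matrix with
$$B_{ij}=Y_j^TY_i\quad(i\ne j),\qquad B_{ii}=0.$$
Each block is the transpose of the corresponding block of the Gram matrix of the $Y_i$. Rearranging indices after Cauchy–Schwarz to reduce an operator norm is an idea from [15, 12].

**Part 1: the norm of $B$.** We show that with probability $1-\delta/k$,
$$\max_i\|g_i\|^2\le C\Lambda n,\qquad\|B\|\le Cm+\Lambda^C\sqrt{mn^{r+1}}.\tag4$$
The first bound is standard. For the second, Markov's inequality reduces us to bounding $\|B\|_{L^q}$ with $q=C\Lambda$.

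For a uniformly random $\mathcal I\subseteq[N]$, $B$ is four times the average of its restriction to the blocks in $\mathcal I\times\mathcal I^c$. So fix $\mathcal I$, and let $i\in\mathcal I$ and $j,j'\notin\mathcal I$. The restriction has block rows $R_i=(Y_j^TY_i)_j$, which are independent given the $g_j$. Its squared norm is $\|\sum_iR_i^TR_i\|$.

For $z=(z_j)$, coordinate $l$ of $R_iz$ equals $\langle Y_i,\sum_j(Y_je_l)z_j^T\rangle$. By (1),
$$\mathrm E_{g_i}\|R_iz\|^2\le C\sum_l\Big\|\sum_j(Y_je_l)z_j^T\Big\|_F^2=C\sum_{j,j'}\langle Y_j,Y_{j'}\rangle\langle z_j,z_{j'}\rangle\le C\|\Gamma\|\,\|z\|^2,$$
where $\Gamma=\sum_j\mathrm{vec}(Y_j)\mathrm{vec}(Y_j)^T$. By (1) and (F5), $\|\Gamma\|_{L^q}\le Cm+\Lambda^Cn^{r+1}$.

Next, $R_iR_i^T=\sum_jY_j^TY_iY_i^TY_j$. Given $g_i$, the summands are independent. For unit $u$, (1) gives
$$\mathrm E_{g_j}\|Y_i^TY_ju\|^2=\sum_l\mathrm E_{g_j}\langle Y_j,(Y_ie_l)u^T\rangle^2\le C\|Y_i\|_F^2 .$$
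Each summand thus has expected trace at most $Cn\|Y_i\|_F^2$. Applying (F5), and then (F1) in $g_i$, gives $\|R_iR_i^T\|_{L^q}\le\Lambda^Cmn^{r+1}$.

Finally, apply (F5) given the $g_j$, and take the $L^q$ norm in the $g_j$. A maximum over $i$ costs only a constant factor, since $q\ge\log m$. We obtain
$$\Big\|\sum_iR_i^TR_i\Big\|_{L^q}\le Cm\|\Gamma\|_{L^q}+\Lambda^Cmn^{r+1}\le Cm^2+\Lambda^Cmn^{r+1},$$
which proves (4).

**Part 2: the certificate.** Put $t_i=v\cdot g_i$ and
$$Z=\tilde{\mathrm E}\sum a_it_i^{2r},\qquad Z'=s^{1/r}Z^{1-1/r}.$$
We may assume that $Z/s$ exceeds a large constant, since otherwise we are done. For $1\le l\le r$ and $\lambda\ge1$ we have $t^{2r-2l}\le t^{2r}/\lambda+\lambda^{r-1}$. Taking $\lambda=(Z/s)^{1/r}$ gives
$$\tilde{\mathrm E}\sum a_it_i^{2r-2l}\le4Z'.\tag5$$

Let $b_i=a_it_i^{r-1}$ and $y=\sum_ib_iY_iv$. Then
$$\langle v^{\otimes r},y\rangle=\sum_ia_i\Big(t_i^{2r}+\sum_{l\ge1}\kappa_l\,t_i^{2r-2l}\|v\|^{2l}\Big),$$
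where the $\kappa_l$ are coefficients of $He_{r+1}$. By (5), this has pseudo-expectation at least $Z-CZ'\ge Z/2$. Cauchy–Schwarz now gives
$$Z^2/4\le\tilde{\mathrm E}\|y\|^2=\tilde{\mathrm E}\sum_ib_i^2\|Y_iv\|^2+\tilde{\mathrm E}\sum_{i\ne j}(b_iv)^TB_{ij}(b_jv).\tag6$$
Here we used that $v^TY_i^TY_jv=v^TY_j^TY_iv$. By (5), the second term in (6) is at most $4\|B\|Z'$.

For the first term, $H_{r+1}(g)$ is a signed sum of $O(1)$ index permutations of the tensors $g^{\otimes(r+1-2l)}\otimes I^{\otimes l}$. Contracting one of these with $v$ gives squared norm
$$(v\cdot g)^2\|g\|^{2(r-2l)}n^l\qquad\text{or}\qquad\|v\|^2\|g\|^{2(r+1-2l)}n^{l-1}.$$
Hence $\|Y_iv\|^2\le C(\Lambda n)^r(t_i^2+\|v\|^2)$ as quadratic forms in $v$. The first term in (6) is therefore at most $C(\Lambda n)^rZ$.

It follows that
$$Z\le C(\Lambda n)^r+C\big(s^{1/r}\|B\|\big)^{r/(r+1)}.$$
For $C_0$ large, the first summand is $O(\xi m)$, and (4) gives
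$$s^{1/r}\|B\|\le m^{1+1/r}\left[C\xi^{1/r}+\Lambda^C\Big(\frac{(s/m)^{2/r}n^{r+1}}m\Big)^{1/2}\right]\le C\xi^{1/r}m^{1+1/r}.$$
Thus $Z\le C\xi^{1/(r+1)}m$. □

## E Isotropic Position Lemma

*Proof of Lemma 9.* We apply Lemma 8 twice, each time starting from $T$. The first stage uses certified fourth moments, as in [18].

**Stage 1: operator norm.** Let $\bar x=(1,x)$, $\Gamma_G=\mathrm E_G\bar x\bar x^T$ and $\Gamma_U=\mathsf A_U\bar x\bar x^T$. An affine function $f$ with $\mathrm E_Gf^2=1$ has $\mathrm E_{F_i}f^2\le1/\epsilon$, so $\mathsf A_Sf^4\le6/\epsilon^2$ by (T1). Cauchy–Schwarz on $S\setminus U$ then gives
$$\Gamma_U\succeq(1-O(\sqrt\xi/\epsilon))\,\Gamma_G\qquad\text{whenever }|U\triangle S|\le3s.$$

Put $f_v=v\cdot\Gamma_U^{-1/2}\bar x$. Then $\mathrm E_{F_i}f_v^2\le(2/\epsilon)\|v\|^2$ and $\mathrm E_{F_i}f_v^4=3(\mathrm E_{F_i}f_v^2)^2-2(\mathrm E_{F_i}f_v)^4$. By (T1), every pseudo-expectation has $\tilde{\mathrm E}\,\mathsf A_Sf_v^4\le24/\epsilon^2$.

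If some pseudo-expectation has $\tilde{\mathrm E}\,\mathsf A_Uf_v^4>48/\epsilon^2$, use the scores $\tilde{\mathrm E}f_v(x)^4$. Otherwise accept. For the accepted $U$ and unit $v$, Cauchy–Schwarz on $U\setminus S$ gives
$$1=\mathsf A_Uf_v^2\le(1+\xi)\mathrm E_Gf_v^2+O(\sqrt\xi/\epsilon).$$
Change coordinates to make $U$ isotropic. Then $\|\Gamma_G-I\|=O(\sqrt\xi/\epsilon)$, and so $\Sigma_i+\mu_i\mu_i^T\preceq(2/\epsilon)I$.

**Stage 2: Frobenius norm.** Consider quadratics $f=x^TBx$ with $B$ symmetric and $\|B\|_F=1$. They satisfy
$$\mathrm{var}_{F_i}f=2\operatorname{tr}\big((B\Sigma_i)^2\big)+4\mu_i^TB\Sigma_iB\mu_i\le24/\epsilon^2.\tag7$$
Let $\lambda_U(f)=\mathsf A_U(f-\mathrm E_Uf)^2$. Apply (T1) to $f-\mathrm E_Gf$ and Cauchy–Schwarz to it on $S\setminus U$, and apply Cauchy–Schwarz to $f-\mathrm E_Uf$ on $U\setminus S$. This gives
$$|\mathrm E_Uf-\mathrm E_Gf|\le C\sqrt{\xi\,(\mathrm{var}_Gf+\lambda_U(f))}.\tag8$$

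Maximize $\lambda_U(f)$ by an eigenvector computation, and accept if the maximum is at most $L^4$. Otherwise add the maximizer $f$ to the list and use the scores $(f(x)-\mathrm E_Uf)^2$. If $f$ does not $L$-split $J$, then (7) gives $\mathrm{var}_Gf\le24L^2/\epsilon^2$. By (T1) and (8), $\mathsf A_S(f-\mathrm E_Uf)^2\le\lambda_U(f)/2$, so the scores are valid.

Suppose no listed quadratic splits $J$. Then Lemma 8 returns an accepted $U$, which contains at least half of each $S_i$. Comparing both $\mathrm E_{F_i}f$ and $\mathrm E_Uf$ with $\mathrm E_{U\cap S_i}f$ gives $|\mathrm E_{F_i}f-\mathrm E_Uf|=O(L^2/\sqrt\epsilon)$ for all $f$ as above. Hence $\mathrm{var}_Gf=O(L^4/\epsilon)$. With $W=\mathrm E_Uxx^T$, and using (8),
$$\|\mathrm E_{F_i}xx^T-W\|_F=O(L^2/\sqrt\epsilon),\qquad\|\mathrm E_Gxx^T-W\|_F=O(L^2\sqrt{\xi/\epsilon}).$$
In particular $\|W-I\|\le\frac12$. The map $x\mapsto W^{-1/2}x$ now yields (2). □

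## F Additive Approximation Lemma

*Proof of Lemma 10.* Put $A_i=\Sigma_i-I$ and $\gamma=K^{-10}$. Let $\tau$ be a sufficiently small fixed power of $1/K$. We require $\xi$ to be at most a sufficiently large power of $\tau$. For $1\le j\le2r$, let
$$\mathcal M_j=\mathrm E_GH_j(x),\qquad M_j(v)=\langle\mathcal M_j,v^{\otimes j}\rangle .$$
Then $M_j(v)/j!$ is the coefficient of $t^j$ in $\sum_i\omega_i\exp(t\,\mu_i\cdot v+t^2v^TA_iv/2)$. By (2), $\|\mathcal M_j\|_F\le CK^k$.

**Step 1: estimating moments.** For $x\in S_i$, write $v\cdot x=v\cdot\mu_i+\sqrt K\,u\cdot g_x$. Here $g_x$ is the standardized point, and $u=(\Sigma_i/K)^{1/2}v$ is a contraction of $v$. By (T3), every $3s$-sparse pseudo-expectation has
$$\tilde{\mathrm E}\,\mathsf A_S\,a_x(v\cdot x)^{2r}\le\tau':=K^C\xi^{1/(r+1)}.$$
Apply Lemma 8 with the following rule. If some $3s$-sparse pseudo-expectation makes the corresponding sum over $U$ exceed $2\tau'$, use the scores $\tilde{\mathrm E}\,a_x(v\cdot x)^{2r}$. Otherwise accept.

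For the accepted $U$, set $\hat M_j(v)=\mathsf A_U\langle H_j(x),v^{\otimes j}\rangle$. We claim that every pseudo-expectation in $v$ satisfies
$$|\tilde{\mathrm E}[\hat M_j-M_j]|\le\tau.\tag9$$
It suffices to consider one term $(v\cdot x)^{l}\|v\|^{j-l}$, with $j-l$ even. Factor $(v\cdot x)^l$ into two powers of degree at most $r$. By (T1), passing from $\mathrm E_G$ to $\mathsf A_S$ costs $O(K^r\xi)$.

To pass from $\mathsf A_S$ to $\mathsf A_U$, use $\pm t^l\le1+t^{2r}$ and take $a$ to be the indicator of $S\setminus U$ or of $U\setminus S$. This costs $O(\xi+\tau')$, which proves (9).

**Step 2: finding the non-Gaussian directions.** Start with $V=\{0\}$, and let $\Pi$ be the projection onto $V$. Suppose some $j$ and $\tilde{\mathrm E}$ have $|\tilde{\mathrm E}[\hat M_j(v)-\hat M_j(\Pi v)]|>3\tau$. Put $v^\perp=v-\Pi v$ and $X=\tilde{\mathrm E}\,v^\perp v^{\perp T}$, so that $\operatorname{tr}X\le1$.

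Let $W_j$ be $\mathcal M_j$ written as an $n^{j-1}\times n$ matrix. Let $Q=\sum_jW_j^TW_j$, whose trace is at most $K_1=CK^{2k}$. Replace $v$ by $\Pi v$ in one tensor factor at a time. By (9) and Cauchy–Schwarz,
$$\tau\le|\tilde{\mathrm E}[M_j(v)-M_j(\Pi v)]|\le2k\langle X,Q\rangle^{1/2}.$$

Let $\beta=(\tau/2k)^2$. Add to $V$ the eigenvectors of $X$ with eigenvalue at least $\beta/2K_1$, and repeat. There are at most $2K_1/\beta$ such eigenvectors, and they are orthogonal to $V$. The other eigenvectors contribute at most $\beta/2$ to $\langle X,Q\rangle$, so $\operatorname{tr}(\Pi Q)$ grows by at least $\beta/2$. The process therefore ends with $\dim V\le(2K_1/\beta)^2$ and
$$|M_j(v)-M_j(\Pi v)|\le5\tau\qquad(\|v\|\le1,\ j\le2r).\tag{10}$$

Let $u\perp V$ be a unit vector. By (10), the first $2r$ moments of $u\cdot x$ under $G$ are within $O(\tau)$ of those of $\mathcal N(0,1)$. Lemma 4 with $r'=1$ gives $|\mu_i\cdot u|,|u^TA_iu|\le K^C\tau^c$. Next,
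$$M_4(z)=\sum\omega_i\big[(\mu_i\cdot z)^4+6(\mu_i\cdot z)^2z^TA_iz+3(z^TA_iz)^2\big].$$
For unit $v\in V$, the coefficient of $a^2b^2$ in $M_4(av+bu)$ is $O(\tau)$ by (10). It also equals $12\sum\omega_i(u^TA_iv)^2+O(K^C\tau^c)$. By the choice of $\tau$,
$$\|\mu_i-\Pi\mu_i\|\le\gamma,\qquad\|A_i'\|\le\gamma,\quad\text{where }A_i'=A_i-\Pi A_i\Pi.\tag{11}$$

**Step 3: parameters inside $V$.** By (T2), and since $\dim V\le\tau^{-C}$, Lemma 6 applies to the projection of $T$ onto $V$. It lists each $(\Pi\mu_i,\Pi\Sigma_i\Pi)$ to within $\gamma$.

**Step 4: parameters outside $V$.** The matrices $A_i'$ may still be large in Frobenius norm. They lie in the space $\mathcal W$ of symmetric matrices $B$ with $\Pi B\Pi=0$. For $B\in\mathcal W$ with $\|B\|_F=1$, let $f_B=\langle B,xx^T-I\rangle$. With $\theta_i=A_i+\mu_i\mu_i^T$, the identity in (7) gives
$$\mathrm E_{F_i}f_B^2=2+\langle B,\theta_i\rangle^2+4\operatorname{tr}(B^2\theta_i)+2\operatorname{tr}\big((BA_i)^2\big)+4\mu_i^TBA_iB\mu_i .$$
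By (2), the third term averages over $i$ to $O(K\sqrt\xi)$. The last two terms, and $\mu_i^TB\mu_i$, vanish if $(\mu_i,A_i)$ is replaced by $(\Pi\mu_i,\Pi A_i\Pi)$. So (11) gives
$$\mathrm E_Gf_B^2=2+\sum\omega_i\langle B,A_i'\rangle^2+O(K^2\gamma).\tag{12}$$

Let $h=\xi^{-1/2}$. By (F1), $\mathrm E_Gf_B^4=O(K^4)$. So by (T2), whenever $|U\triangle S|\le3s$,
$$\mathsf A_U\min\{f_B^2,h\}\ge\mathrm E_Gf_B^2-O(K^4\sqrt\xi).\tag{13}$$
Taking $U=S$ and using (T1) gives $\mathsf A_S(f_B^2-h)_+=O(K^4\sqrt\xi)$.

Apply Lemma 8 again, starting from $T$. Accept if the quadratic form $B\mapsto\mathsf A_Uf_B^2$ on $\mathcal W$ has at most $r$ eigenvalues above $2+K^3\gamma$. Otherwise take orthonormal eigenvectors $B_0,\dots,B_r$ with such eigenvalues, and use the scores $\sum_l(f_{B_l}(x)^2-h)_+$.

To see that these are valid, choose a unit $B$ in their span that is orthogonal to every $A_i'$. By (12) and (T1), $\mathsf A_{U\setminus S}f_B^2\ge K^3\gamma/2$. Since $f_B^2\le\sum_lf_{B_l}^2$, the normalized score of $U\setminus S$ is at least $K^3\gamma/2-(r+1)\xi h\ge\gamma$. That of $S$ is $O(K^4\sqrt\xi)\le\gamma$.

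For the accepted $U$, let $E$ be the span of the at most $r$ eigenvectors with eigenvalue above $2+K^3\gamma$. By (12) and (13), every unit $B\in\mathcal W$ orthogonal to $E$ has $\sum\omega_i\langle B,A_i'\rangle^2\le2K^3\gamma$. So each $A_i'$ is within $K^2\sqrt\gamma=K^{-3}$ of $E$.

Finally, $\Sigma_i=\Pi\Sigma_i\Pi+(I-\Pi)+A_i'$. Combine the list from Step 3 with a $K^{-3}$-net of the ball of radius $K$ in $E$. □

## G Statistical Approximation Lemma

*Proof of Lemma 11.* The recursion has depth at most $k$ and polynomial branching, which gives the running time. We prove correctness by induction on $r$. Pinsker's inequality shows that if $\Sigma\succeq\lambda I$ and $\lambda\le1$, then
$$D\big(\mathcal N(\mu,\Sigma),\mathcal N(\hat\mu,\hat\Sigma)\big)\le C\big(\|\mu-\hat\mu\|+\|\Sigma-\hat\Sigma\|_F\big)/\lambda .$$
If $r=1$, nothing splits $J$, and (2) gives the result.

Let $r\ge2$, and suppose no quadratic from Step 1 splits $J$. If every $\Sigma_i\succeq I/K$, then Step 2 outputs Gaussians within $O(1/K)\le\epsilon$ of the $F_i$. Otherwise some listed direction $v$ has $v^T\Sigma_jv\le2/K$ for some $j\in J$. But $\mathrm{var}_G(v\cdot x)\ge\frac12$ by (2), and $K/4>L^2$. So $v\cdot x$ is an $L$-splitting quadratic, with $b=v\cdot\mu_j$.

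It remains to treat the case where some listed $f$ splits $J$. Sort the numbers $\|f-b\|_{F_i}$, $i\in J$. Two consecutive ones have ratio at least $L^{1/k}$; let $t$ be their geometric mean. This divides $J$ into a lower part $J_1$ and an upper part $J_2$, both nonempty.

By Chebyshev's inequality and (F2), the test $|f-b|\le t$ assigns each component to its part with error probability $O(L^{-1/4k})=O(\xi_{r-1}^3)$. Let $S'$ be the clean points of either part. By (T2), the corresponding part of $T$ differs from $S'$ in
$$O(\xi_r+\xi_{r-1}^3)\,|S|\le\xi_{r-1}|S'|$$
points. As $|J_1|,|J_2|<k$, the maximum in Definition 2 is now $n^k$. Both parts are therefore $\xi_{r-1}$-instances, and induction applies. □

## H Refinement and the Main Theorem

*Proof of Lemma 12.* Among functions $u:T\to[0,1]$ with $\mathrm E_Tu\ge1-6\xi$, minimize $\|\mathrm E_Tu\psi\psi^T\|$. Output $\mathrm E_Tu\psi$.

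Put $\ell=\log(1/\xi)$, $h=(4b\ell)^2$ and $h'=Ch\ell$. We claim that the minimum is at most $1+\rho+O(\xi h')$. By the minimax theorem, it suffices to find a suitable $u$ for each $X\succeq0$ of trace one. Let $u$ be the indicator of $\psi^TX\psi\le40h$, and draw $z\sim\mathcal N(0,X)$.

A point with $u=0$ has $(z\cdot\psi)^2>10h\ge h\|z\|^2$ with probability at least $0.6-0.1$. For every fixed $z$, at most a $3\xi$ fraction of $T$ has $(z\cdot\psi)^2>h\|z\|^2$. So $u$ is feasible.

A point with $u=1$ has $(1-\xi)\psi^TX\psi\le\mathrm E_z\min\{(z\cdot\psi)^2,h'\}$. For every $z$,
$$\mathrm E_T\min\{(z\cdot\psi)^2,h'\}\le(1+\rho)\|z\|^2+2\xi h'.$$
Averaging over $z$ proves the claim.

Now let $u$ be the minimizer. For a unit vector $z$, let $f=z\cdot\psi$, and let $\bar f$ be $f$ clipped at $\pm\sqrt h$. The halfspace and tail conditions give
$$\mathrm E_Tu\bar f^2\ge1-\rho-O(\xi h),\qquad|\mathrm E_Tu\bar f-\mathrm E_Pf|=O(\xi\sqrt h).$$
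Hence $\mathrm E_Tu(f-\bar f)^2\le\mathrm E_Tu(f^2-\bar f^2)\le2\rho+O(\xi h')$. Since $f\ne\bar f$ on at most a $3\xi$ fraction of $T$, Cauchy–Schwarz gives $\mathrm E_Tu|f-\bar f|=O(\sqrt{\xi\rho}+\xi\sqrt{h'})$. □

*Proof of Lemma 13.* Here $O^*$ hides fixed powers of $1/\alpha$, which do not depend on the constant in the statement.

Let $P$ be the joint law of a label $i$ and a point $x\sim F_i$. Let $\mathcal H\subset L^2(P)$ consist of the functions $p(i,x)=p_i(x)$ with each $p_i$ quadratic. Norms of functions are taken in $L^2(P)$. By (F1), a unit $p\in\mathcal H$ has $\mathrm E_Pe^{c\sqrt\alpha|p|}\le2$. With Hölder's inequality, this justifies the Taylor estimates below.

**Coordinates.** An estimate, that is, a tuple of $k$ weighted Gaussians, is a measure $\hat P=e^qP$ with $q\in\mathcal H$. We normalize the weights only at the end. Let $\rho=\|q\|$.

If the initial estimate has accuracy $\beta$, then $\mathrm E_{F_i}|e^{q_i}-1|=O(\beta/\alpha)$. So $|q_i|$ has median $O(\beta/\alpha)$, and (F2) gives $\rho=O(\beta/\alpha)$. We may thus assume that $\rho$ starts below any fixed power of $\alpha$.

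Conversely, let $\Delta\in\mathcal H$ have norm below a suitable power of $\alpha$. The map
$$q\mapsto\Delta-\mathrm{Proj}_{\mathcal H}(e^q-1-q)$$
is a contraction of the ball of radius $2\|\Delta\|$. Its fixed point has $\|q\|\le\|\Delta\|+O^*(\|\Delta\|^2)$. The measure $e^qP$ is the unique tuple of weighted Gaussians whose moments of order at most two are those of $(1+\Delta)P$.

**Expectation step.** Once and for all, attach independent standard exponential variables $E_1,\dots,E_k$ to each input point. Give $x$ the label $i$ that maximizes $\hat w_i\hat F_i(x)/E_i$. This label follows the posterior distribution of $\hat P$. So an ideal labeled point has law $\mathcal RP$, where
$$\mathcal R=e^q/\mathrm E_P[e^q\mid x].$$
Jensen's inequality gives $1/\mathrm E_P[e^q\mid x]\le\mathrm E_P[e^{-q}\mid x]$. With $\bar q=\mathrm E_P[q\mid x]$, Taylor expansion then gives
$$\|\mathcal R-1-(q-\bar q)\|=O^*(\rho^2).$$
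Apply Lemma 5 after dividing by $\max_iw_i\|q_i\|_{F_i}\ge\alpha\rho$. It gives
$$\|\bar q\|\ge\mathrm E_P|\bar q|=\Big\|\sum w_iq_iF_i\Big\|_1\ge\alpha^{O(1)}\rho .$$
Since $\|q-\bar q\|^2=\rho^2-\|\bar q\|^2$, there is $\kappa=\alpha^{O(1)}$ with
$$\|\mathcal R-1\|\le(1-\kappa)\rho+O^*(\rho^2).\tag{14}$$

**Maximization step.** Let $\psi(i,x)$ be a basis of $\mathcal H$ that is orthonormal for $\hat P$. It is computable from $\hat P$. The squared norms on $\mathcal H$ given by $P$, $\hat P$ and $\mathcal RP$ agree up to a factor $1+O^*(\rho)$. So under $\mathcal RP$ the second moment matrix of $\psi$ is within $O^*(\rho)$ of $I$. By Cauchy–Schwarz, the tail condition of Lemma 12 holds with $b=O^*(1)$.

An event $\{z\cdot\psi>t\}$ is a Boolean combination of $O(1)$ halfspaces in the variables $\log E_i$ and the monomials of $x$ of degree at most two. Apply (F3) to the clean sample, and add $\eta$ for the replaced points. With probability $1-\delta$, the halfspace condition of Lemma 12 holds with parameter $O(\xi)$, simultaneously for all $\hat P$.

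Lemma 12 now estimates the labeled moments of order at most two. The next iterate is the tuple of weighted Gaussians with these moments. Put $\zeta=\xi\log^{3/2}(1/\xi)$. The estimated moments are those of $(1+\Delta)P$ for some $\Delta\in\mathcal H$ with
$$\|\Delta-\mathrm{Proj}_{\mathcal H}(\mathcal R-1)\|=O^*(\sqrt{\xi\rho}+\zeta).$$
By (14), the new value of $\rho$ is at most
$$(1-\kappa)\rho+O^*(\rho^2+\sqrt{\xi\rho}+\zeta)\le(1-\kappa/2)\rho+O^*(\zeta).$$
So $\rho$ stays small, and after $O^*(\log m)$ rounds it is $O^*(\zeta)$. Then $\|\hat P-P\|_1=O^*(\zeta)$, which gives the same bound for the weights and the components. □

*Proof of Theorem 1.* Let $\beta$ be a sufficiently large fixed power of $\alpha$. Run the algorithm of Theorem 2, with accuracy a sufficiently large fixed power of $\beta$, and call its output $\hat F$.

Suppose some $F_i$ were farther than $\beta$ from every component of $\hat F$. Apply Lemma 5 with $G_1=F_i$ and with the signed weights as the $p_j$. It gives $\|F-\hat F\|_1\ge\beta^C$, a contradiction. As the $F_i$ are $\alpha$-separated, $\hat F$ has exactly $k$ components, and after relabeling $D(F_i,\hat F_i)\le\beta$.

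It follows that $\|\sum(w_i-\hat w_i)F_i\|_1\le4\beta$. Lemma 5, applied after dividing by the largest coefficient, gives $|w_i-\hat w_i|\le4\beta\alpha^{-C}$.

Lemma 13 therefore applies. When the constant in Theorem 1 is large enough, the hypotheses on $m$ and $\eta$ make the resulting error at most $\epsilon$. □

## I The Lower Bound

We hide a univariate distribution in a random direction, and start from Gauss–Hermite quadrature, as in [11]. The low-degree calculation is of the kind used in [21, 8].

*Proof of Theorem 3.* Let $\nu_\infty$ be the Gauss–Hermite measure on the $k$ roots of $He_k$. It shares its first $2k-1$ moments with $\mathcal N(0,1)$.

For finite $\lambda$, take the symmetric tridiagonal matrix of order $k+2$ with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt k,\sqrt\lambda$. Let $\nu_\lambda$ be its spectral measure at the first basis vector. The moments of $\nu_\lambda$ are weighted counts of closed walks, and a closed walk needs $2k+2$ steps to use the last entry. The infinite matrix with entries $\sqrt1,\sqrt2,\dots$ has spectral measure $\mathcal N(0,1)$. So $\nu_\lambda$ shares its first $2k+1$ moments with $\mathcal N(0,1)$.

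The atoms of $\nu_\lambda$ are the roots of $xHe_{k+1}(x)-\lambda He_k(x)$. As $\lambda\to\infty$, $k$ of them converge to the roots of $He_k$. By Weyl's inequality, the other two are $\pm\sqrt\lambda+O(1)$.

Since $\mathrm E_{\nu_\lambda}He_k^2=k!$, the two outer atoms have total mass $p=O(\lambda^{-k})$. They contribute $o(1)$ to the moments of order below $k$. So the inner masses converge to those of $\nu_\infty$.

Let $P_v$ be standard Gaussian on $v^\perp$. Along $v$, independently, let it be the law of $(Z+g)/\sqrt2$, where $Z\sim\nu_\lambda$ and $g\sim\mathcal N(0,1)$ are independent. The inner atoms define $F_v$, and the outer atoms define $N_v$. We take either $\lambda=\infty$, where $p=0$, or $\lambda=\lambda_0\eta^{-1/k}$ with $\lambda_0$ a large constant. Property 1 holds in both cases, because the limiting mixture has $k$ distinct components and differs from $\mathcal N(0,I)$.

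Let $h_j=He_j/\sqrt{j!}$. The likelihood ratio of $P_v$ to $\mathcal N(0,I)$ is $\sum_jb_jh_j(v\cdot x)$, where $b_j=2^{-j/2}\mathrm Eh_j(Z)$. The Hermite recurrence gives $|h_j(z)|\le(1+|z|)^j$.

Let $\mathcal L$ be the projection of the likelihood ratio of the $m$ samples onto the polynomials of degree at most $d$. For independent uniform unit vectors $v,v'$ and $t\le d$, we have $0\le\mathrm E(v\cdot v')^t\le(d/n)^{t/2}$. Therefore
$$\mathrm E_0\mathcal L^2=\sum_{j_1+\dots+j_m\le d}\mathrm E(v\cdot v')^{j_1+\dots+j_m}\prod_ib_{j_i}^2\le e^{m\beta},\qquad\beta=\sum_{j\ge1}b_j^2(d/n)^{j/2}.$$
By Cauchy–Schwarz, $(\mathrm E_1f-\mathrm E_0f)^2\le(e^{m\beta}-1)\,\mathrm{var}_0f$. It remains to bound $\beta$. Let $C'$ be a large constant.

**Case 1:** $\eta^{2/k}n\ge C'd$. Take $\lambda=\lambda_0\eta^{-1/k}$. Then $b_j=0$ for $1\le j\le2k+1$, and $b_j^2\le\lambda^{-2k}(C\lambda)^j$ for larger $j$. These bounds give a geometric series with ratio at most $\frac12$. So
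$$\beta=O\big(\lambda^2(d/n)^{k+1}\big)=O\big(d^{k+1}/(\eta^{2/k}n^{k+1})\big).$$
In this case $\eta^{2/k}n^{k+1}\ge n^k$.

**Case 2:** $\eta^{2/k}n<C'd$. Take $\lambda=\infty$. Then $b_j=0$ for $1\le j<2k$, and $|b_j|\le C^j$. Since $d/n$ is below a small constant, $\beta=O((d/n)^k)$. In this case $n^k+\eta^{2/k}n^{k+1}=O(dn^k)$.

In both cases $\beta=O\big(d^{k+1}/(n^k+\eta^{2/k}n^{k+1})\big)$, which proves property 2. □
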